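# When a Larger Shift Cannot Hurt: Monotone Nonzero Sets for Incomplete Cholesky Factorization

Claude

*Autonomous unpublished manuscript*

**Abstract.** When an incomplete Cholesky factorization meets a nonpositive pivot, the usual remedy is to enlarge the diagonal. This paper determines the nonzero sets for which doing so never destroys positivity, whatever the symmetric matrix supported on the set. They are the ordered graphs that avoid two induced configurations on four vertices. On such a set the incomplete factorization is the complete factorization of a larger matrix that depends linearly on the given one. Consequently the matrices with positive factorization form a convex cone, and the critical shift is an eigenvalue, with a sharp a priori bound in the positive definite case. On every other set, once each node carries at least two unknowns, there is a positive definite matrix whose unshifted factorization is exact and whose factorization with a shift of ten percent fails. For conforming meshes of simply connected domains, the smallest set of the first kind that contains the mesh graph is identified. In the reverse Cuthill–McKee ordering it is the nonzero set of the complete factorization.

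**1. Introduction.** The incomplete Cholesky factorization of a positive definite finite element matrix $A$ may produce negative pivots. Manteuffel [11] proposed factoring a multiple of $A+\alpha D$ instead, where $D$ is the diagonal of $A$. The shift $\alpha$ is still found by trial: it is raised after a failure and sometimes lowered after a success [10], [16]. Section 5 of [11] justifies such a search by a critical value $\alpha_l$, with success above it and failure below it.

For complete factorization this picture is correct, because $\alpha_l$ is an eigenvalue. For incomplete factorization it can be wrong. We will exhibit a positive definite matrix of order five whose factorization is exact at $\alpha=0$ and breaks down at $\alpha=0.1$. The question of this paper is therefore: *for which nonzero sets is a larger shift always safe?*

The answer is a local rule. When the elimination of $k$ creates fill between $u$ and $v$, that fill must be kept if $k,u,v$ have a common neighbor numbered after $\min(u,v)$. We show that this rule holds exactly when every shift $A\mapsto A+\alpha I$, $\alpha>0$, preserves positivity for all symmetric matrices supported on the set. With two or more unknowns per node, the same rule is necessary and sufficient for positive definite matrices and the shift $\alpha D$. The rule also characterizes the sets for which the matrices with positive factorization form a convex cone, and the sets for which no nonreal shift of a real symmetric matrix produces a zero pivot.

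Earlier work has mainly asked whether the factorization exists. It does for M-matrices [12] and for H-matrices with positive diagonal [11], [18], and it may not for positive definite matrices [9]. Wang, Gallivan and Bramley [19] gave a condition on the nonzero set that guarantees existence for every positive definite matrix. Ben-David and Rajaratnam [2] met the same recursion as a matrix completion procedure. The sets studied here need not guarantee existence; what they guarantee is that success and failure are separated by a single threshold.

Our main tool is an unfolding of the graph. For a graph without triangles it is the decreasing part of Godsil's path tree [5], and the reality of the zeros of the pivots is then an analogue of the Heilmann–Lieb theorem [7]. In the presence of triangles we identify paths that differ by a shortcut, as in the fundamental category of directed topology [6]. The new point is that the rule above makes the resulting graph free of fill.

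Section 2 fixes notation, and Section 3 constructs the unfolding. Section 4 derives the eigenvalue formula for $\alpha_l$, a sharp bound on it, and a self-concordant barrier. Section 5 gives the counterexamples and completes the classification. Section 6 determines how much fill the rule demands on a finite element mesh. Arithmetic is exact throughout.

**2. Incomplete Factorization.** A nonzero set $G$ will be regarded as a graph on $1,\dots,N$, and the numbering is part of the data. We write $i\sim j$ for adjacency. A matrix is *supported on* $G$ if $a_{ij}=0$ for all distinct nonadjacent $i,j$. Its incomplete factorization $M=L\Sigma U$, with $L,U$ unit triangular and $\Sigma=\operatorname{diag}(\sigma_j)$, is given by

$$\sigma_j=a_{jj}-\sum_{k<j}l_{jk}\sigma_ku_{kj},\tag{2.1}$$

$$l_{ij}\sigma_j=a_{ij}-\sum_{k<j}l_{ik}\sigma_ku_{kj},\qquad \sigma_ju_{ji}=a_{ji}-\sum_{k<j}l_{jk}\sigma_ku_{ki}\qquad(i>j,\ i\sim j).\tag{2.2}$$

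All other off-diagonal entries of $L$ and $U$ are zero. These equations say that $M$ agrees with $A$ on the diagonal and on $G$.

The factorization *exists* if no pivot vanishes, and it is *positive* if all pivots are positive. Let $\mathcal P(G)$ be the set of real symmetric matrices supported on $G$ whose factorization is positive. It is an open cone containing the positive diagonal matrices. Its members need not be positive definite.

*Definition.* The set $G$ is *monotone* if $A\in\mathcal P(G)$ and $\alpha>0$ imply $A+\alpha I\in\mathcal P(G)$.

We will compare this property with the following rule.

> **(R)** If $u,v,w$ are distinct later neighbors of a vertex $k$, with $u\sim w$, $v\sim w$ and $w>\min(u,v)$, then $u\sim v$.

A violation is an induced copy of the complete graph on $k,u,v,w$ with the edge $uv$ removed, ordered as $k<u<v<w$ or as $k<u<w<v$. Graphs without triangles obey (R), and so do the nonzero sets of complete factorizations. The rule passes to induced subgraphs.

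To allow several unknowns per node, let $G^{[m]}$ be obtained by replacing each vertex of $G$ by $m$ consecutively numbered unknowns. Two unknowns are adjacent if their nodes are equal or adjacent.

LEMMA 2.1. *If $G$ obeys* (R), *then so does $G^{[m]}$.*

*Proof.* Suppose $k,u,v,w$ is a violation in $G^{[m]}$ with $u<v$, and denote nodes by bars. The nodes $\bar u,\bar v$ are distinct and nonadjacent, so an unknown adjacent to both $u$ and $v$ belongs to neither. Hence $\bar k<\bar u<\bar w$, $\bar k<\bar v$ and $\bar w\ne\bar v$, and the four nodes violate (R) in $G$. □

**3. The Unfolded Matrix.** Fix a vertex $i$. A *descent* is a sequence $i=v_0>v_1>\dots>v_r$, $r\ge0$, in which consecutive terms are adjacent. A *shortcut* deletes a term $v_t$, $0<t<r$, for which $v_{t-1}\sim v_{t+1}$. Two descents are equivalent if one can be reached from the other by shortcuts and their inverses.

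The equivalence classes are the vertices of a graph $\hat G_i$. The *label* $\pi(x)$ of a class is the common last term of its descents. The class of the descent $(i)$ is the *root*, and it is the only vertex with label $i$. If $k$ is an earlier neighbor of $\pi(x)$, then appending $k$ to the descents of $x$ determines a class $xk$. The edges of $\hat G_i$ are the pairs $\{x,xk\}$. We call $xk$ a lower neighbor of $x$, and $x$ an upper neighbor of $xk$.

Thus $\pi$ maps the lower neighbors of $x$ bijectively onto the earlier neighbors of $\pi(x)$. A shortcut also gives

$$(xj)k=xk\qquad\text{if } k<j<\pi(x)\text{ and these three are pairwise adjacent.}\tag{3.1}$$

LEMMA 3.1. *If $G$ obeys* (R), *then the upper neighbors of any vertex of $\hat G_i$ are pairwise adjacent.*

*Proof.* We use downward induction on the label. The root has no upper neighbors. Let $z$ have label $k<i$, and let $Q$ be its set of upper neighbors.

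Each descent in $z$ consists of a descent in some $x\in Q$ followed by $k$, and every $x\in Q$ occurs in this way. A shortcut either leaves $x$ unchanged or deletes the next-to-last term. In the second case it replaces $x$ by an adjacent member of $Q$. Since all descents in $z$ are equivalent, $Q$ is connected.

It therefore suffices to show that distinct $x,x'\in Q$ with a common neighbor $y\in Q$ are adjacent. Let $u,v,w$ be the labels of $x,x',y$, with $u\le v$. All three are later neighbors of $k$, and $w$ is adjacent to $u$ and $v$. There are three cases.

If $w<u$, then $x$ and $x'$ are upper neighbors of $y$, whose label exceeds $k$. They are adjacent by induction.

If $w>v$, then $x=yu$ and $x'=yv$, so $u<v$. By (R) we have $u\sim v$, and (3.1) gives $x'u=(yv)u=yu=x$.

If $u<w<v$, then $y=x'w$ and $x=yu$. By (R) we have $u\sim v$, and (3.1) gives $x=(x'w)u=x'u$. □

Number the vertices of $\hat G_i$ by nondecreasing label, so that the root is last. For $A$ supported on $G$, define the *unfolded matrix* by

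$$\Phi_i(A)_{xy}=\begin{cases}a_{\pi(x)\pi(y)},&x=y\text{ or }x,y\text{ adjacent},\\0,&\text{otherwise.}\end{cases}$$

The map $\Phi_i$ is linear, commutes with transposition and conjugation, and satisfies $\Phi_i(I)=I$. The unfolded matrix can be exponentially large, but it never has to be formed.

THEOREM 3.2. *Let $G$ obey* (R), *and let $A$ be a real or complex matrix supported on $G$ with $\sigma_1,\dots,\sigma_{i-1}\neq0$. Then*

$$\Phi_i(A)=\Phi_i(L)\,\Phi_i(\Sigma)\,\Phi_i(U).\tag{3.2}$$

*That is, the complete factorization of $\Phi_i(A)$ consists of copies of the entries of the incomplete factorization of $A$.*

*Proof.* Only the leading $i\times i$ parts of the factors occur, and these are defined. The $(x,y)$ entry of the product is

$$\sum_z l_{\pi(x)\pi(z)}\,\sigma_{\pi(z)}\,u_{\pi(z)\pi(y)},$$

where $z$ runs over the vertices that are equal to or a lower neighbor of $x$, and equal to or a lower neighbor of $y$.

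If $x,y$ are distinct and nonadjacent, there is no such $z$, by Lemma 3.1. If $x=y$, the sum is $a_{\pi(x)\pi(x)}$, by (2.1). If $y=xj$, then by (3.1) the vertices $z$ are $y$ itself and one vertex $xk=yk$ for each $k<j$ adjacent to both $j$ and $\pi(x)$. The sum is then $a_{\pi(x)j}$, by (2.2). The case in which $x$ is a lower neighbor of $y$ is the same. □

COROLLARY 3.3. *Let $G$ obey* (R), *and let $A$ be real symmetric and supported on $G$. Then $\sigma_1,\dots,\sigma_i$ are positive if and only if $\Phi_1(A),\dots,\Phi_i(A)$ are positive definite. In that case*

$$\sigma_i=\min\{\xi^T\Phi_i(A)\xi:\ \xi_{\rm root}=1\}.\tag{3.3}$$

*Proof.* Suppose $\sigma_1,\dots,\sigma_{i-1}>0$. By (3.2), the last pivot of $\Phi_i(A)$ is $\sigma_i$ and the others are positive. The last pivot is the Schur complement onto the root. Both claims follow by induction. □

Consider the example in [11, Section 3]. It is the cycle $1,2,3,4$, with diagonal entries $4$ and off-diagonal entries $\pm1$. Here $\hat G_4$ is a path with labels $1,4,3,2,1$. Its Schur complement onto the root is $4-\frac14-\frac{15}{56}=\frac{195}{56}$, which is the pivot computed there.

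**4. The Critical Shift.** In this section $G$ obeys (R). Positivity is invariant under symmetric diagonal scaling, so for the shift $\alpha D$ we may assume that $A$ has unit diagonal. Let $\sigma_i(\alpha)$ be the pivots of $A+\alpha I$.

THEOREM 4.1. *Let $G$ obey* (R), *let $A$ be real symmetric and supported on $G$, and put*

$$\alpha_l=-\min_i\lambda_{\min}(\Phi_i(A)).$$

*The factorization of $A+\alpha I$ is positive if and only if $\alpha>\alpha_l$. On that half-line each $\sigma_i(\alpha)$ is increasing and concave, and $\sigma_i(\alpha)\ge\alpha-\alpha_l$.*

*Proof.* We have $\Phi_i(A+\alpha I)=\Phi_i(A)+\alpha I$, so Corollary 3.3 gives the first claim. By (3.3), $\sigma_i(\alpha)$ is a minimum of affine functions of $\alpha$ with slopes $\|\xi\|^2\ge1$. Each of these is at least $(\alpha-\alpha_l)\|\xi\|^2$. □

Thus $\alpha_l$ can be found by bisection. For unit diagonal, the measure of positivity of [11], which is the reciprocal of the least pivot of $(A+\alpha I)/(1+\alpha)$, is at most $(1+\alpha)/(\alpha-\alpha_l)$.

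Kershaw's matrix [9] is supported on the same four-cycle as above, with diagonal $3$ and off-diagonal entries $\pm2$. The path on five vertices has spectral radius $\sqrt3$, so after scaling $\alpha_l=2/\sqrt3-1$.

The unfolding also applies to nonsymmetric matrices and to the imaginary shifts used for Helmholtz problems [14].

COROLLARY 4.2. *Let $G$ obey* (R). *Let $A$ be a complex matrix supported on $G$ whose Hermitian part $H$ is real and belongs to $\mathcal P(G)$. Then the factorization of $A$ exists, and $\operatorname{Re}\sigma_i(A)\ge\sigma_i(H)$. In particular, for real symmetric $A$ supported on $G$ and nonreal $\alpha$, we have $|\operatorname{Im}\sigma_i(\alpha)|\ge|\operatorname{Im}\alpha|$.*

*Proof.* Suppose the earlier pivots are nonzero, and let $\xi=\Phi_i(U)^{-1}e_{\rm root}$. Then $\xi_{\rm root}=1$ and $\Phi_i(A)\xi=\sigma_i(A)e_{\rm root}$. By (3.3),

$$\operatorname{Re}\sigma_i(A)=\xi^*\Phi_i(H)\xi\ge\sigma_i(H)>0.$$

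For the last statement, apply this to $\pm\sqrt{-1}\,(A+\alpha I)$, with the sign for which the Hermitian part is $|\operatorname{Im}\alpha|I$. □

We next bound $\alpha_l$ without looking at the entries of $A$. Let $q(G)$ be the largest size of a clique $K$ for which there are nonadjacent vertices $k,i$, both adjacent to all of $K$, with $k<j<i$ for all $j\in K$. Put $q(G)=0$ if there is no such clique. For a graph without triangles, $q(G)\le1$ however large the degrees are.

THEOREM 4.3. *Let $G$ obey* (R), *and let $A$ be symmetric positive definite, supported on $G$, with unit diagonal. If $\alpha\ge q(G)$, then $\sigma_i(\alpha)>\alpha$ for all $i$. Hence $\alpha_l<q(G)$. For each $q\ge1$, the supremum of $\alpha_l$ over all such $A$ and $G$ with $q(G)=q$ is $q$.*

*Proof.* Write $q=q(G)$, and suppose $\sigma_j(\alpha)>\alpha$ for $j<i$. The first $i-1$ columns of $C=L\Sigma^{1/2}$ are then defined, and

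$$\sum_{k<j}c_{jk}^2=1+\alpha-\sigma_j<1\qquad(j<i).\tag{4.1}$$

Let $V$ be the set of earlier neighbors of $i$, and let $a=(a_{ij})_{j\in V}$. If $V$ is empty, then $\sigma_i=1+\alpha$. Otherwise let $C_V$ and $A_V$ be the principal submatrices on $V$. Equations (2.1) and (2.2) give

$$\sigma_i=1+\alpha-a^T(C_VC_V^T)^{-1}a.\tag{4.2}$$

For $k<i$, let $V_k$ be the set of later neighbors of $k$ in $V$. If $k\in V$, then $V_k$ is a clique, by (R) with $w=i$.

If $k\notin V$, then each component $K$ of $V_k$ is a clique. Indeed, let $u\sim w\sim v$ in $V_k$ with $u\ne v$. If $w>\min(u,v)$, then $u\sim v$ by (R). Otherwise $u,v\in V_w$, which is a clique. Since $k$ is not adjacent to $i$, we also have $|K|\le q$.

Let $c_{K,k}$ be column $k$ of $C$, restricted to $V$ and set to zero outside $K$. Then

$$C_VC_V^T=A_V+\alpha I-\sum_{k<i,\ k\notin V}\ \sum_K c_{K,k}c_{K,k}^T .$$

At a nonadjacent pair both sides vanish, by the two preceding paragraphs. At every other position this is the equation $(CC^T)_{uv}=(A+\alpha I)_{uv}$.

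By the Cauchy–Schwarz inequality and (4.1), the double sum is at most $qI$. Hence $C_VC_V^T\succeq A_V$. Since $A$ is positive definite, $a^TA_V^{-1}a<1$, and (4.2) gives $\sigma_i>\alpha$.

For sharpness we use the signed adjacency matrix $H_n$ of the $n$-cube from Huang [8]:

$$H_0=0,\qquad H_n=\begin{pmatrix}H_{n-1}&I\\ I&-H_{n-1}\end{pmatrix},\qquad H_n^2=nI.$$

Take $n\ge2$, order the vertices of the cube by their number $t$ of ones, and place $q$ unknowns at each. The resulting graph obeys (R) by Lemma 2.1, and it has $q(G)=q$. For $0<\delta<1$, let $W=(1-\delta)\mathbf 1\mathbf 1^T+\delta I$, of order $q$, and let

$$A=\bigl(I-(1-\delta)n^{-1/2}H_n\bigr)\otimes W.$$

This matrix is positive definite and has unit diagonal.

Suppose the factorization of $A+\alpha I$ is positive. The cube has no triangles, and a vertex with $t$ ones has $t$ earlier neighbors. Therefore the diagonal block $C_{xx}C_{xx}^T$ at such a vertex is $Z_t$, where

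$$Z_0=W+\alpha I,\qquad Z_t=W+\alpha I-(1-\delta)^2\,\frac tn\,WZ_{t-1}^{-1}W.$$

Let $\mu=q-\delta(q-1)$, so that $W\mathbf 1=\mu\mathbf 1$. The eigenvalues of $Z_0,\dots,Z_n$ on $\mathbf 1$ are the pivots of

$$(\mu+\alpha)I-(1-\delta)\mu\, n^{-1/2}T_n,$$

where $T_n$ is symmetric tridiagonal with zero diagonal and off-diagonal entries $\sqrt1,\dots,\sqrt n$. These pivots are positive, so

$$\alpha_l\ge\mu\bigl((1-\delta)n^{-1/2}\lambda_{\max}(T_n)-1\bigr).$$

A vector of ones on the last $\ell$ coordinates gives $\lambda_{\max}(T_n)\ge2(1-1/\ell)\sqrt{n-\ell+2}$. Now let $n\to\infty$, then $\ell\to\infty$ and $\delta\to0$. □

By Corollary 3.3 the cone $\mathcal P(G)$ is convex. Choosing a nonuniform diagonal shift of least trace is therefore a convex problem. Despite the size of the unfolding, the cone has a barrier that costs one incomplete factorization to evaluate. It extends the logarithmic barrier for chordal patterns [1], and the proof uses the composition argument of Nesterov and Nemirovskii [13, Chapter 5].

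THEOREM 4.4. *If $G$ obeys* (R), *then $F(A)=-\log\det M$ is a self-concordant barrier for $\mathcal P(G)$ with parameter $N$. That is, $F$ is convex, tends to infinity at the boundary, satisfies $F(tA)=F(A)-N\log t$, and satisfies $|F'''|\le2(F'')^{3/2}$ along every line.*

*Proof.* Let $F_i=-\sum_{j\le i}\log\sigma_j$ on the convex set $\mathcal P_i$ where these pivots are positive. Homogeneity is clear. Since $\sigma_j\le a_{jj}$, a convergent sequence on which $F_i$ is bounded above has its pivots bounded away from zero, so its limit lies in $\mathcal P_i$. Thus $F_i$ tends to infinity at the boundary.

We prove the remaining properties by induction, starting from $F_0=0$. Fix $A\in\mathcal P_i$ and a direction $E$, and let $r^2=F_{i-1}''$ along $A+tE$ at $t=0$. The domain of a self-concordant barrier contains the open unit ball of its Hessian seminorm [13, Theorem 2.1.1]. Hence $A+tE\in\mathcal P_{i-1}$ for $|t|r<1$.

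Let $B$ and $B_E$ be $\Phi_i(A)$ and $\Phi_i(E)$ with the root deleted. By (3.2), $B+tB_E$ is positive definite for $|t|r<1$. Therefore $\|B^{-1/2}B_EB^{-1/2}\|\le r$.

Let $\xi$ attain the minimum in (3.3), and let $\eta$ be $\Phi_i(E)\xi$ with the root deleted. Completing the square gives

$$f(t):=\sigma_i(A+tE)=\xi^T\Phi_i(A+tE)\xi-t^2\eta^T(B+tB_E)^{-1}\eta .$$

At $t=0$ we obtain $f''\le0$ and $|f'''|\le3r|f''|$. Put $a=|f'|/f$ and $b^2=-f''/f$. Then $F_i''=r^2+a^2+b^2=:s^2$ with $s\ge0$, and

$$|F_i'''|\le2r^3+2a^3+3b^2(r+a)=(r+a)\bigl(3s^2-(r+a)^2\bigr)\le2s^3.\qquad\square$$

**5. Loss of Positivity.** Suppose now that $k,u,v,w$ violate (R), with $u<v$. Once $k$ has been eliminated and the fill at $(u,v)$ discarded, what remains on $u,v,w$ has the form

$$Z=\begin{pmatrix}c&0&b\\0&c&b\\b&b&e\end{pmatrix},\qquad\det Z=c\,(ce-2b^2)$$

in both examples below. Since $u$ comes first and its only remaining neighbor is $w$, nothing further is discarded. The rest of the factorization is thus the complete factorization of $Z$, whether $v$ precedes $w$ or follows it.

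*Example* 5.1. With rows listed as $k,u,v,w$, let

$$A=\begin{pmatrix}1&p&p&p\\p&1+p^2&0&p^2\\p&0&1+p^2&p^2\\p&p^2&p^2&1+p^2\end{pmatrix}.$$

For $A+\alpha I$ we find

$$c=e=\frac{\alpha^2+(2+p^2)\alpha+1}{1+\alpha},\qquad b=\frac{p^2\alpha}{1+\alpha}.$$

At $\alpha=0$ we have $Z=I$, so the factorization is positive. For $p=4$ and $\alpha=1$ we have $c=10$ and $b=8$, so it is not. For $p=1$, the matrix $Z$ is singular at the roots of $\alpha^2+(3-\sqrt2)\alpha+1$, and these are not real.

*Example* 5.2. Let node $k$ carry two unknowns. With rows listed as $k_1,k_2,u,v,w$, let

$$A=\begin{pmatrix}41&40&10&-8&2\\40&41&8&-10&-2\\10&8&5&0&5\\-8&-10&0&5&5\\2&-2&5&5&11\end{pmatrix}.$$

The leading $2\times2$ block of $A+\alpha D$ has eigenvalues $\lambda_+=81+41\alpha$ and $\lambda_-=1+41\alpha$, with eigenvectors $(1,\pm1)^T$. Eliminating it produces the fill $162/\lambda_+-2/\lambda_-$ at $(u,v)$, and leaves

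$$c=5(1+\alpha)-\frac2{\lambda_-}-\frac{162}{\lambda_+},\qquad b=5-\frac4{\lambda_-},\qquad e=11(1+\alpha)-\frac8{\lambda_-}.$$

At $\alpha=0$ the fill is zero and $(c,b,e)=(1,1,3)$. Hence $A$ is positive definite and $M=A$. At $\alpha=0.1$ we have

$$3.20<c<3.21,\qquad4.21<b<4.22,\qquad10.53<e<10.54.$$

Thus $b^2<ce<2b^2$. In either ordering the first four pivots are positive and the last is negative.

These examples complete the classification.

THEOREM 5.3. *Let $G$ be a nonzero set and let $m\ge2$. The following are equivalent.*

1. *$G$ obeys* (R).
2. *$G$ is monotone.*
3. *For every positive definite $A\in\mathcal P(G^{[m]})$ and every $\alpha>0$, we have $A+\alpha D\in\mathcal P(G^{[m]})$.*
4. *$\mathcal P(G)$ is convex.*
5. *There is a linear map $\Phi$ into real symmetric matrices such that $\mathcal P(G)=\{A:\Phi(A)\succ0\}$.*
6. *For every real symmetric $A$ supported on $G$ and every nonreal $\alpha$, the factorization of $A+\alpha I$ exists.*

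*If these conditions fail, there is a positive definite $A$ supported on $G^{[m]}$ whose factorization is exact, while that of $A+D/10$ has a negative pivot.*

*Proof.* Corollary 3.3, with $\Phi=\bigoplus_i\Phi_i$, shows that 1 implies 5. Clearly 5 implies 4. A convex cone containing $I$ is closed under addition of $\alpha I$, so 4 implies 2. By Lemma 2.1, condition 1 also makes $\mathcal P(G^{[m]})$ a convex cone. This cone contains $\alpha D$, which gives 3. Corollary 4.2 shows that 1 implies 6.

Suppose that 1 fails. Place Example 5.1 on a violation in $G$, or Example 5.2 on five corresponding unknowns of $G^{[m]}$, and extend by the identity matrix. By induction in (2.2), the added unknowns have zero off-diagonal entries in the factors and do not affect the other pivots. Example 5.1 then contradicts 2 and 6. Example 5.2 contradicts 3 and proves the last statement. □

The signs of the pivots in Example 5.2 survive small perturbations. Hence 3 also fails for a matrix whose nonzero set is exactly $G^{[m]}$.

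The restriction $m\ge2$ cannot be removed. Let $G$ consist of a violation alone, and put

$$Y=\frac{a_{uk}a_{vk}}{a_{kk}}\,(e_ue_v^T+e_ve_u^T).$$

The factorization of $A+\alpha D$ is the complete factorization of $A+\alpha D+Y/(1+\alpha)$. For $\alpha>0$ this is $\alpha D$ plus a convex combination of $A$ and $A+Y$. It is positive definite whenever $A$ is positive definite and belongs to $\mathcal P(G)$.

**6. Nonzero Sets Arising from Meshes.**

(a) *Sets that are monotone in every ordering.* By Theorem 5.3, these are exactly the graphs with no induced complete graph on four vertices minus an edge. They have $q(G)\le1$, so $\alpha=1$ succeeds for every positive definite matrix supported on them. The five-point and seven-point graphs are examples. They remain monotone when each node carries several consecutive unknowns.

(b) *The least monotone extension.* Let $\Gamma$ be the graph of a matrix. Complete factorization fills the position $u<v$ when $u$ and $v$ are joined in $\Gamma$ by a path whose interior vertices all precede $u$ [15]. Call this a *low path*. Call a path from $u$ to $v$ a *high path* if its interior vertices all follow $u$. Define

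$$\Gamma^*=\{\,\{u,v\}:\ u<v\text{ are joined in }\Gamma\text{ by a low path and by a high path}\,\}.$$

An edge of $\Gamma$ is a path of both kinds. The same pairing of lower and upper connectivity underlies contour trees [4].

We call $\Gamma$ *simply connected* if it is connected and each of its cycles is a sum of triangles modulo 2.

Consider a conforming simplicial, quadrilateral or hexahedral mesh of a simply connected domain. Suppose every corner is a node, and let two nodes be adjacent when they share an element. This graph is simply connected. To see this, assign to each node a corner of the smallest face containing it. That corner belongs to every element containing the node. Since elements are cliques, any cycle can then be moved, modulo triangles, onto the edges of the mesh. There it is a sum of boundaries of two-dimensional faces, each of which lies in a clique.

The parity argument in the next proof is that of Timár [17, Lemma 1].

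LEMMA 6.1. *Let $\Gamma$ be simply connected. Let $X$ be a component of the subgraph induced by $\{1,\dots,t\}$, and let $Y$ be a component of $\Gamma-X$. Let $B$ be the set of vertices of $Y$ with a neighbor in $X$. Then $B$ is connected, its vertices exceed $t$, and some $k\le t$ is adjacent in $\Gamma^*$ to all of $B$.*

*Proof.* Let $\Pi$ be the set of edges between $X$ and $Y$. These are all the edges leaving $Y$, so every triangle contains zero or two of them.

Suppose $\Pi$ could be split into nonempty parts $\Pi_1,\Pi_2$ with no triangle meeting both. Then every triangle, and hence every cycle, would contain an even number of edges of $\Pi_1$. But one edge from each part can be completed to a cycle by a path in $X$ and a path in $Y$. This is a contradiction.

Any two edges of $\Pi$ are therefore linked by a chain in which consecutive edges share a triangle. It follows that $B$ is connected, and so is the set $X_0$ of endpoints of $\Pi$ in $X$. The vertices of $B$ exceed $t$, since otherwise they would belong to $X$.

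Let $k=\max X_0$. Each vertex of $B$ is joined to $k$ by a low path through $X_0$ and by a high path through $B$. □

THEOREM 6.2. *For every graph $\Gamma$, the set $\Gamma^*$ is monotone. If $\Gamma$ is simply connected, then every monotone set containing $\Gamma$ contains $\Gamma^*$.*

*Proof.* Let $k,u,v,w$ satisfy the hypotheses of (R) in $\Gamma^*$, with $u<v$. The low paths from $k$ to $u$ and from $k$ to $v$ together contain a low path from $u$ to $v$. The high paths for the pairs $\{u,w\}$ and $\{v,w\}$ use no vertex below $u$, so together they contain a high path from $u$ to $v$. Thus $\Gamma^*$ obeys (R).

Now let $\Gamma$ be simply connected, and let $G\supseteq\Gamma$ obey (R). We show by induction on $u$ that each edge $u<v$ of $\Gamma^*$ lies in $G$. We may assume that the edge is not in $\Gamma$.

The interior of the low path lies in a component $X$ of $\{1,\dots,u-1\}$. The high path avoids $X$, so $u$ and $v$ lie in one component $Y$ of $\Gamma-X$. Both belong to the set $B$ of Lemma 6.1, and $u=\min B$. By that lemma and the induction hypothesis, some $k<u$ is adjacent in $G$ to all of $B$.

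Choose a path $u,w_1,\dots,w_r=v$ of $\Gamma$ within $B$. In $G$ we have $u\sim w_1$. If $u\sim w_s$ with $s<r$, then (R) at $k$, with $w=w_s>u$, gives $u\sim w_{s+1}$. Hence $u\sim v$. □

(c) *The cost of monotonicity.* Theorem 6.2 shows that a moderate amount of fill does not make a finite element pattern monotone.

COROLLARY 6.3. *Let $\Gamma$ be simply connected with $N\ge2$ vertices, and let $G\supseteq\Gamma$ be monotone.*

1. *If every vertex except the last has a later neighbor in $\Gamma$, then $G$ contains all the fill of the complete factorization.*
2. *In any ordering, some vertex has at least $(s-1)/\Delta$ later neighbors in $G$. Here $\Delta$ is the maximum degree of $\Gamma$, and $s$ is the least number of vertices whose removal from $\Gamma$ leaves no component with more than $N/2$ vertices.*

*Proof.* In case 1, each set $\{u,\dots,N\}$ is connected. Every pair therefore has a high path, and $\Gamma^*$ is the filled graph.

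For 2, suppose that no vertex has more than $p$ later neighbors in $G$. Call a vertex set *large* if it has more than $N/2$ elements. Let $X_k$ be the component of $\{1,\dots,k\}$ containing $k$. Choose the least $k$ for which $\Gamma-X_k$ has no large component; the value $k=N$ qualifies.

The set $X_k\setminus\{k\}$ has at most $\Delta$ components, and each is some $X_j$ with $j<k$. For each of these, $\Gamma-X_j$ has a large component $Y_j$. Let $B_j$ be its set of vertices adjacent to $X_j$. By Lemma 6.1 and Theorem 6.2, $|B_j|\le p$.

Remove $k$ and all the $B_j$. A large component of what remains would meet every $Y_j$, and so would lie inside every $Y_j$. It would then avoid $X_k$, contrary to the choice of $k$. Hence $s\le1+\Delta p$. □

The hypothesis of part 1 holds for every reverse Cuthill–McKee ordering, and for the lexicographic ordering of a box grid. In these orderings, no extension of a simply connected mesh graph that omits any fill is monotone.

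For bilinear or trilinear elements on a grid with $n^d$ nodes, $d=2,3$, the number $s$ is of order $n^{d-1}$, by the isoperimetric inequality for grids [3]. A fixed level of fill gives bounded degrees. It is therefore not monotone in any ordering once the grid is fine enough. Since (R) passes to the subgraph of corner nodes, the same holds for the 20-node bricks used in [11].

**7. Conclusion.** For nonzero sets that obey (R), the picture of a single critical shift in [11] is correct. The incomplete factorization is then a complete factorization of the unfolded matrix, and $\alpha_l$ is the negative of an eigenvalue. For positive definite matrices, $\alpha_l<q(G)$. For every other set, with two or more unknowns per node, even an exact factorization of a positive definite matrix can be destroyed by a positive shift. The usual sets for conforming finite elements are of the second kind.

The counterexamples are general matrices supported on the nonzero set, and we do not claim that they arise as stiffness matrices of a particular equation. We have also not classified the sets that are safe when one restricts simultaneously to positive definite matrices, nonnegative shifts, and one unknown per node. For that problem (R) is sufficient but, as Section 5 shows, not necessary.
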